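# Preventive and Reactive Cyber Defense Dynamics beyond Ergodicity and Independence: An Exact Criterion and a Sharp Rate for Global Attractivity in Density

Claude

*Autonomous unpublished manuscript*

*Abstract*—Preventive and reactive cyber defense dynamics is known to forget its initial state when attacks are independent and the parameters are constant or ergodic. We let the network and all parameters vary arbitrarily in time, assuming only that the reactive defense rates stay bounded away from zero, and we let attacks be dependent through copulas. Suppose the copulas satisfy $1-C(u_1^\rho,\dots,u_d^\rho)\ge\rho(1-C(u))$ for $0<\rho<1$. We prove that any two trajectories with positive initial values then merge outside a set of times of density zero. On $n$ nodes, the fraction of $[0,T]$ during which they differ by more than a fixed $\varepsilon$ is $O(1/\log^{(n-2)}T)$, where $\log^{(k)}$ is the $k$-fold iterated logarithm. This rate is attained for every $n\ge3$ and small $\varepsilon$, even with independent attacks. The condition on the copulas is also necessary: any copula that violates it produces permanent dependence on the initial state in some periodically switched network. Finally, we show that all Gaussian, Student and extreme-value copulas satisfy the condition.

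*Index Terms*—Cybersecurity dynamics, preventive and reactive cyber defense dynamics, time-dependent parameters, dependent attacks, copulas, global attractivity

## I. Introduction

Cybersecurity dynamics [4] studies how attacks and defenses together drive the security state of a network. Its best understood model sets preventive and reactive defenses against push-based and pull-based attacks. Zheng, Lu and Xu [1] showed that this model converges to an equilibrium for all parameter values. This matters because a defender rarely knows which computers were compromised to begin with. When the dynamics forgets its initial state, long-run measurements describe the attacks and defenses in force and not that unknown state.

Two assumptions were singled out in [1] for future removal. One is that the network and the parameters do not change. Han, Lu and Xu [2] replaced it by ergodicity of the parameters, for smooth subhomogeneous attack functions. They asked how far ergodicity and subhomogeneity are from necessary, and gave simulations suggesting that ergodicity may be needed. An adversary, however, has no reason to behave ergodically. The other assumption is that attacks are independent. Xu, Da and Xu [3] modeled dependence by copulas, and obtained convergence in a restricted parameter regime.

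Arbitrary time variation brings a new difficulty. The dynamics forgets through saturation, and there is almost no saturation where the compromise probabilities are tiny. Part of the network can therefore store information about the initial state at a very low level, from which it can be amplified again and again. We determine how often this can happen.

**Our contributions.** All of our positive results assume that the reactive defense rates are bounded away from zero and that the initial compromise probabilities are positive. They also assume the inequality in the abstract, called condition (S) below, which holds for independent attacks.

First, we prove that under every time variation of the network and the parameters, two trajectories differ by more than $\varepsilon$ for at most a fraction $O(1/\log^{(n-2)}T)$ of the time up to $T$ (Theorem 1). No statistical or connectivity hypothesis is needed. Time-averaged security measurements therefore lose their dependence on the initial state.

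Second, we show that this rate is exact for every $n\ge3$ and small $\varepsilon$ (Theorem 2). The worst-case fraction has order $1/\log T$ on three nodes and $1/\log\log T$ on four, and each further node adds one logarithm. In particular, the exceptional times cannot be removed in general. They do disappear under persistent pull-based attacks, uniform connectivity, or periodicity (Theorem 3).

Third, we prove that (S) is necessary as well as sufficient for a family of copulas to have this forgetting property on all time-varying networks (Theorem 4). We verify (S) for all Gaussian, Student and extreme-value copulas and for several Archimedean families (Theorem 5). For constant parameters, this extends the convergence theorem of [1] to these dependent attacks in the entire parameter universe.

Section II gives the model and Section III the background. Section IV states the results, and Section V gives two examples. Sections VI and VII discuss related work and conclude. The theorems are proved in the Appendix.

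## II. Modeling Time-Dependent Dynamics with Dependent Attacks

Let $V=\{1,\dots,n\}$ with $n\ge2$. At time $t$ the attack structure is a directed graph $G(t)=(V,E(t))$ without self-loops, and $N_v(t)$ is the set of in-neighbors of $v$. There are three kinds of parameters, all in $[0,1]$:

- $\alpha_v(t)$ is the power of pull-based attacks against $v$;
- $\gamma_{vu}(t)$ is the power of push-based attacks from $u$ against $v$, and is zero when $u\notin N_v(t)$;
- $\beta_v(t)$ is the rate at which the reactive defense cleans $v$.

The probability $i_v(t)$ that $v$ is compromised obeys

$$\frac{di_v}{dt}=-\beta_v(t)\,i_v+\theta_v(t,i)\,(1-i_v),\qquad v\in V. \tag{1}$$

We use the attack function of the discrete-time model of [3]:

$$\theta_v(t,i)=1-D_{v,t}\Big(1-\alpha_v(t),\;C_{v,t}\big((1-\gamma_{vu}(t)i_u)_{u\in N_v(t)}\big)\Big). \tag{2}$$

The copula $C_{v,t}$ describes the dependence among the push-based attacks on $v$. It is the identity if $v$ has one in-neighbor, and the constant $1$ if $v$ has none. The bivariate copula $D_{v,t}$ describes the dependence between pull-based and push-based attacks. Product copulas give the model of [1]. We also allow the additive rule of the N-intertwined model [7],

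$$\theta_v(t,i)=\alpha_v(t)+\sum_{u\ne v}\gamma_{vu}(t)\,i_u. \tag{3}$$

A *schedule* is a choice of all these data for $t\ge0$, with the parameters and $\theta_v(t,i)$ measurable in $t$, such that

$$\beta_v(t)\ge\beta_0>0\qquad\text{for all }v\text{ and }t. \tag{4}$$

The right side of (1) is bounded and Lipschitz in $i$. Each initial value in $[0,1]^n$ therefore has a unique absolutely continuous trajectory, and it stays in $[0,1]^n$.

**Discussion on the assumptions.** Some assumption like (4) is needed, since the state is frozen when there are neither attacks nor defenses. Some restriction on the initial value is needed too, since $0$ is an equilibrium when $\alpha=0$. We always compare trajectories under the same schedule. That schedule may have been produced in any way, including by parties who react to one of the trajectories.

**Summary of notations.** We write $x(t)$ and $y(t)$ for two trajectories of (1), and put

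$$z_v=-\log(1-x_v),\qquad \zeta_v=-\log(1-y_v).$$

Inequalities, powers and exponentials of vectors are componentwise. A vector is *positive* if all its entries are. The all-ones vector is $\mathbf 1$, the maximum norm is $\|\cdot\|$, and $a^+=\max(a,0)$. The Lebesgue measure of a set $B$ is $|B|$. Finally, $\log^{(0)}T=T$ and $\log^{(k+1)}T=\log(\log^{(k)}T)$.

## III. Preliminaries

### A. Copulas

A $d$-dimensional copula is the joint distribution function of $d$ random variables that are each uniform on $[0,1]$. Every copula is nondecreasing, is 1-Lipschitz in each argument, and satisfies $C(u)\le\min_j u_j$ [8].

*Definition 1:* A copula $C$ satisfies *condition (S)* if

$$1-C(u_1^\rho,\dots,u_d^\rho)\ \ge\ \rho\,\big(1-C(u_1,\dots,u_d)\big)\qquad\text{for all }u\in[0,1]^d,\ \rho\in(0,1). \tag{S}$$

A schedule satisfies (S) if every $C_{v,t}$ does, or if it uses rule (3). No condition is imposed on $D_{v,t}$.

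We will often use Bernoulli's inequality $1-c^\rho\ge\rho(1-c)$ for $c\in[0,1]$. It shows that the identity and the product copulas satisfy (S).

### B. Notions of Attractivity

*Definition 2:* For a given schedule, the dynamics is *globally attractive* if $\|x(t)-y(t)\|\to0$ for all positive $x(0)$ and $y(0)$. It is *globally attractive in density* if, for all positive $x(0)$ and $y(0)$ and all $\varepsilon>0$, the set

$$B_\varepsilon(T)=\{t\in[0,T]:\|x(t)-y(t)\|>\varepsilon\}$$

has measure $o(T)$.

The second notion is equivalent to $T^{-1}\int_0^T\|x-y\|\,dt\to0$.

### C. Previous Results

For constant parameters, convergence is proved in [1] for product copulas, and in [5] for a class that also contains (3). For ergodic parameters, almost sure global attractivity is studied in [2]. These results rest on *subhomogeneity*, which means $\theta_v(t,\rho i)\ge\rho\,\theta_v(t,i)$ for $\rho\in(0,1)$. Our proofs do not use them.

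## IV. New Results

### A. Preparation

Put $\Theta_v(t,z)=\theta_v(t,\mathbf 1-e^{-z})$. In the coordinates $z$, system (1) reads

$$z_v'=\Theta_v(t,z)-\beta_v(t)\,(e^{z_v}-1). \tag{5}$$

*Lemma 1:* For every schedule, $\max\{\alpha_v,\gamma_{vu}x_u\}\le\theta_v(t,x)\le n$ for all $u$, and

$$\theta_v(t,x)-\theta_v(t,y)\le\sum_{u\ne v}(x_u-y_u)^+\le\sum_{u\neq v}(z_u-\zeta_u)^+. \tag{6}$$

If the schedule satisfies (S), then $\Theta_v(t,\rho z)\ge\rho\,\Theta_v(t,z)$ for $\rho\in(0,1)$.

*Proof:* The first claims follow from the properties of copulas listed above, and are immediate for (3). Replacing $z$ by $\rho z$ replaces $x$ by $\tilde x=\mathbf 1-(\mathbf 1-x)^\rho\ge\rho x$. This proves the last claim for (3).

For (2), concavity of $c\mapsto c^\rho$ gives

$$1-\gamma\tilde x_u=(1-\gamma)+\gamma(1-x_u)^\rho\le(1-\gamma x_u)^\rho .$$

So $h(x)=1-C_{v,t}((1-\gamma_{vu}x_u)_u)$ satisfies $h(\tilde x)\ge\rho h(x)$ by (S). The function $\phi(h)=1-D_{v,t}(1-\alpha_v,1-h)$ is nondecreasing and 1-Lipschitz, and $\phi(h)\ge h$. Hence $\phi(\rho h)\ge\phi(h)-(1-\rho)h\ge\rho\,\phi(h)$. Since $\theta_v=\phi\circ h$, the claim follows. ∎

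*Lemma 2:* For every schedule the following hold.

(a) $x_v(s)\le e^{t-s}x_v(t)$ for $s\le t$.

(b) $z_v(t)\le Z:=\log\big(2(n+1)/\beta_0\big)$ for $t\ge1$.

(c) The functions $d_v=(x_v-y_v)^+$ satisfy $d_v'\le-\beta_0d_v+\sum_{u\ne v}d_u$ almost everywhere. In particular, $x(0)\le y(0)$ implies $x(t)\le y(t)$ for all $t$.

*Proof:* Part (a) follows from $x_v'\ge-x_v$, and (b) from $(1-x_v)'\ge\beta_0-(n+1)(1-x_v)$. Where $x_v>y_v$ we have

$$\theta_v(t,x)(1-x_v)-\theta_v(t,y)(1-y_v)\le\big(\theta_v(t,x)-\theta_v(t,y)\big)^+ ,$$

and elsewhere $d_v'=0$ almost everywhere. Now (6) and Gronwall's inequality give (c). ∎

The next lemma is the main tool. It lets the ratio between two trajectories improve at any speed $\kappa$ we choose. The price is an error that comes only from nodes whose level is below $\kappa$, and that is small when these nodes are far below $\kappa$.

*Lemma 3:* Suppose the schedule satisfies (S). Let $1\le s\le t$, and suppose $\zeta(s)\ge\rho_0z(s)$ with $\rho_0\in(0,1)$. Let $\kappa\ge0$ be bounded and measurable, and define $\rho$ by $\rho'=\frac{\beta_0}{2}\kappa\rho(1-\rho)$ and $\rho(s)=\rho_0$. Put

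$$\mathcal E=\int_s^te^{n(t-r)}\max_u\big\{z_u(r)\,(\kappa(r)-z_u(r))^+\big\}\,dr .$$

Then $\rho(t)z_v(t)-\zeta_v(t)\le\mathcal E$ for every $v$. Consequently,

$$x_v(t)-y_v(t)\le\frac{Z}{\rho_0}\exp\Big(-\frac{\beta_0}{2}\int_s^t\kappa\Big)+\mathcal E. \tag{7}$$

*Proof:* Let $d_v=(\rho z_v-\zeta_v)^+$, so that $d(s)=0$. By Lemma 1,

$$\rho\,\Theta_v(r,z)-\Theta_v(r,\zeta)\le\Theta_v(r,\rho z)-\Theta_v(r,\zeta)\le\sum_{u\ne v}d_u .$$

Where $d_v>0$, we also have

$$\rho(e^{z_v}-1)-(e^{\zeta_v}-1)\ \ge\ \rho(e^{z_v}-1)-(e^{\rho z_v}-1)=\sum_{k\ge2}\frac{(\rho-\rho^k)z_v^k}{k!}\ \ge\ \frac{\rho(1-\rho)}2z_v^2 .$$

At such times, (5) gives

$$d_v'\le\sum_{u\ne v}d_u+\frac{\beta_0}2\rho(1-\rho)\,z_v(\kappa-z_v).$$

Thus $d_v'\le n\max_ud_u+z_v(\kappa-z_v)^+$ almost everywhere, and Gronwall's inequality gives $d_v(t)\le\mathcal E$.

For (7), note that $x_v-y_v\le(z_v-\zeta_v)^+\le(1-\rho)Z+d_v$. Also $1-\rho(t)\le\rho_0^{-1}\exp(-\frac{\beta_0}2\int_s^t\kappa)$. ∎

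If $x(0),y(0)\in[\delta,1]^n$, then Lemma 2 places all entries of $z(1)$ and $\zeta(1)$ in $[\delta/e,Z]$. Lemma 3 with $\kappa=0$ then gives

$$\zeta(t)\ge\rho_0z(t)\quad\text{and}\quad z(t)\ge\rho_0\zeta(t)\qquad\text{for all }t\ge1,\quad\text{where }\rho_0=\frac{\delta}{eZ}. \tag{8}$$

### B. Global Attractivity and Convergence Speed

*Theorem 1:* Let $n\ge2$ and $\beta_0,\delta,\varepsilon\in(0,1]$. There are constants $M$ and $T_0$, depending only on these four numbers, with the following property. For every schedule satisfying (4) and (S), and all $x(0),y(0)\in[\delta,1]^n$,

$$|B_\varepsilon(T)|\le\frac{M\,T}{\log^{(n-2)}T}\qquad\text{for all }T\ge T_0 .$$

In particular, the dynamics is globally attractive in density.

**Remark.** The bound is uniform over schedules. So the time averages of any continuous security metric along $x$ and along $y$ have a difference that tends to zero, whatever the attacker and the defender do. The fraction of compromised computers is one such metric. A defender who knows the realized parameters can also run the model from any positive guess and track the true trajectory outside a set of times of density zero.

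The next theorem shows that the number of logarithms is correct.

*Theorem 2:* For every $n\ge3$ there are $\varepsilon_0,c>0$ and a piecewise constant schedule with the following properties.

- At all times $\alpha_v=0$, $\beta_v\in\{\frac12,1\}$ and $\gamma_{vu}\in\{0,1\}$, and each node has at most one in-neighbor.
- The trajectories from $x(0)=\mathbf 1$ and $y(0)=\frac14\mathbf 1$ satisfy

$$|B_{\varepsilon_0}(T)|\ge\frac{c\,T}{\log^{(n-2)}T}\qquad\text{for all large }T .$$

**Remark.** For this schedule the choice of copulas is irrelevant, and (2) coincides with (3). Theorem 2 therefore applies to the time-dependent version of the model of [1], which can fail to be globally attractive on three nodes. For $n=2$, Theorem 1 says that the exceptional times have finite measure. Since trajectories are Lipschitz, this gives global attractivity.

*Theorem 3:* A schedule satisfying (S) is globally attractive in each of the following cases.

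(a) Some trajectory with positive initial value has $\int_0^\infty\min_vx_v\,dt=\infty$. This holds if $\alpha_v(t)\ge\alpha_0>0$ for all $v$ and $t$, and the merging is then exponentially fast.

(b) There are $w,c>0$ such that, for every $t$, the arcs $(u,v)$ with $\int_t^{t+w}\gamma_{vu}\ge c$ form a strongly connected graph.

(c) The schedule is periodic. All trajectories with positive initial values then converge to one periodic trajectory, which is an equilibrium if the schedule is constant.

### C. The Exact Criterion on Dependence

Let $\mathcal C$ be a family of copulas. A *$\mathcal C$-schedule* is a schedule that uses rule (2), with $C_{v,t}\in\mathcal C$ whenever $v$ has at least two in-neighbors.

*Theorem 4:* The following statements are equivalent.

(a) Every member of $\mathcal C$ satisfies (S).

(b) For every $n$, every $\mathcal C$-schedule is globally attractive in density.

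(c) For every $n$, every periodic $\mathcal C$-schedule is globally attractive.

If a $d$-dimensional member violates (S), then (b) and (c) already fail on $d+1$ nodes.

*Theorem 5:* Condition (S) holds, in every dimension, for the following copulas.

(a) Extreme-value copulas, that is, those with $C(u^\rho)=C(u)^\rho$. These include the product, comonotone, Gumbel and Marshall–Olkin copulas.

(b) Gaussian and Student copulas, with any correlation matrix and any number $\nu>0$ of degrees of freedom.

(c) Archimedean copulas $C(u)=\psi(\sum_j\psi^{-1}(u_j))$ for which $g=1-\psi$ has a positive continuous derivative and a nonincreasing elasticity $sg'(s)/g(s)$ on $(0,\infty)$. These include the Joe copulas, and the Clayton and Frank copulas with positive parameter.

(d) Mixtures and pointwise limits of copulas that satisfy (S).

**Remark.** Part (b) places no restriction on the size or the signs of the correlations. Strong dependence by itself is therefore no obstacle to global attractivity.

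## V. Examples

**Dependence can destroy global stability.** Define a bivariate copula $C_0$ as follows. With probability $0.1$, the two variables are equal and uniform on $[0.9,1]$. Otherwise they are independent and uniform on $[0,0.9]$. Then $C_0(u,u)=u$ for $u\ge0.9$, and $C_0(u,u)=u^2/0.9$ for $u\le0.9$. Condition (S) fails at $u=(0.81,0.81)$ and $\rho=\frac12$, because $0.1<0.271/2$.

Use $C_0$ on the undirected triangle with $\alpha=0$, $\beta=0.95$ and $\gamma=1$. At the state $p\mathbf 1$, the right side of (1) is

$$-0.95p+\big(1-C_0(1-p,1-p)\big)(1-p).$$

It vanishes at $p=0.05$, is positive at $p=0.19$, and is negative at $p=1$. So this constant system has at least two positive equilibria.

**Subhomogeneity is not necessary.** Let $C=0.995\,C_1+0.005\,C_0$, where $C_1(u)=\min(u_1,u_2)$. The function $1-C(1-p,1-p)$ equals $p$ at $p=0.1$ and exceeds $p$ at $p=0.19$, so it is not subhomogeneous.

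Nevertheless $C$ satisfies (S). Put $f(r)=1-C(e^{-rz})$. It suffices to check that $rf'(r)-f(r)\le0$ almost everywhere. Where $m=r\max_jz_j\le\log(10/9)$, we have $C=C_1$, and the expression equals $me^{-m}-1+e^{-m}\le0$. For larger $m$, the expression is below $-0.005$ for $C_1$. For any bivariate copula it is at most $2/e$, by the Lipschitz property. The weighted sum is negative.

## VI. Related Work

Global stability of the additive model with constant parameters goes back to Lajmanovich and Yorke [6]. Time-varying versions have been studied under deterministic switching [9], [10], mainly with regard to extinction and persistence, and under random switching [11]. Persoons et al. [12] observed that predictions on temporal networks can fail after the prevalence becomes very small, and excluded such episodes by assumption. Theorems 1 and 2 quantify how much dependence on the initial state these episodes can preserve.

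The closest work is [2]. Under (4), Theorem 1 removes its ergodicity and smoothness assumptions and weakens subhomogeneity. Our conclusion is weaker than the pointwise one in [2], and Theorem 2 shows that this loss is unavoidable. For the models considered here, Theorems 1–4 answer the questions of [2] about which assumptions are necessary.

Comparing one trajectory with a multiple of another is the classical method for sublinear positive systems. It underlies the nonlinear weak ergodic theorems of Thieme [13] and Nussbaum [14], which impose positivity conditions on the dynamics, and Theorem 3 is in that tradition. Theorem 1 combines the error term of Lemma 3 with the familiar device of pigeonholing over widely separated scales. In the Gaussian case, the disjoint events in the proof of Theorem 5 come from nearest-point projection onto a polyhedron, an idea used by Nazarov [15] to bound Gaussian perimeters.

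## VII. Conclusion

Suppose the reactive defense rates are bounded away from zero and the initial states are positive. We have shown that preventive and reactive defense dynamics is then globally attractive in density under all time variations exactly when the attack copulas satisfy (S). We have also determined the worst-case rate for every network size.

Two questions remain open here. One is to describe the individual schedules that have no exceptional times. The other is to treat closed-loop defenses, under which different initial states generate different schedules.

## Appendix

*Proof:* (proof of Theorem 1) Put

$$w=\frac1{\beta_0}\log\frac2\varepsilon,\qquad \eta_1=\frac{\varepsilon e^{-w}}{2n},\qquad A=\frac2{\beta_0}\log\frac{2Z}{\rho_0\varepsilon},\qquad K=n+\frac2\varepsilon,$$

with $\rho_0$ as in (8). Call a time $t\ge1+w$ *bad* if $x_v(t)-y_v(t)>\varepsilon$ for some $v$. By symmetry between $x$ and $y$, it suffices to bound the measure of the bad times up to $T$.

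*Step 1: at a bad time, two nodes have $z_u\ge\eta_1$.* One is $v$, since $z_v\ge x_v>\varepsilon$. By Lemma 2(c) and (a),

$$\varepsilon<x_v(t)-y_v(t)\le e^{-\beta_0w}+\int_{t-w}^t\sum_{u\ne v}x_u(r)\,dr\le\frac\varepsilon2+e^w\sum_{u\ne v}x_u(t).$$

So some $u\ne v$ has $z_u(t)\ge x_u(t)\ge\eta_1$.

*Step 2: bands of levels.* Fix a number $N\ge1$. For $j=1,\dots,n-1$, define

$$P_j=\frac N{\eta_j},\qquad \eta_{j+1}=\frac\varepsilon2\,e^{-nP_j}.$$

Then $\eta_{j+1}<\eta_j$, so the $n-1$ bands $[\eta_{j+1},\eta_j)$ are disjoint. Let $F_j$ be the set of times $r\ge1$ at which no $z_u(r)$ lies in band $j$. By Step 1, at most $n-2$ nodes are below $\eta_1$ at a bad time. Hence every bad time belongs to some $F_j$.

*Step 3: a band is rarely empty shortly before a bad time.* Let $t$ be bad, and let $1\le s\le t$ with $t-s\le P_j$. Apply Lemma 3 with $\kappa=\eta_j$ on $F_j$ and $\kappa=0$ elsewhere. This is allowed by (8).

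On $F_j$, every node with $z_u<\eta_j$ has $z_u<\eta_{j+1}$. Therefore $z_u(\kappa-z_u)^+\le\eta_{j+1}$ at all times, and $\mathcal E\le\eta_{j+1}e^{nP_j}=\varepsilon/2$. Now (7) gives

$$\frac\varepsilon2<\frac Z{\rho_0}\exp\Big(-\frac{\beta_0\eta_j}2\,\big|F_j\cap[s,t]\big|\Big),$$

that is,

$$\big|F_j\cap[s,t]\big|<A/\eta_j. \tag{9}$$

*Step 4: counting.* Suppose that $P_{n-1}\le T$. Then $[1,T]$ can be split into at most $2T/P_j$ intervals of length at most $P_j$. In each interval that contains bad times, apply (9) with $s$ the left endpoint, and let $t$ approach the supremum of these bad times. This shows that the bad times of the interval that lie in $F_j$ have measure at most $A/\eta_j$. Summing over the intervals and over $j$, the bad times up to $T$ have measure at most

$$\sum_{j=1}^{n-1}\frac{2T}{P_j}\cdot\frac A{\eta_j}=\frac{2(n-1)A\,T}{N}. \tag{10}$$

*Step 5: choice of $N$.* Since $1\le N\le P_j$, we have

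$$P_{j+1}=\frac{2N}{\varepsilon}e^{nP_j}\le e^{KP_j}.$$

As $2K\le e^K$, it follows that $2KP_{j+1}\le\exp(2KP_j)$. Take

$$N=\frac{\eta_1}{2K}\log^{(n-2)}T,$$

which is at least $1$ for $T\ge T_0$. Then $2KP_1=\log^{(n-2)}T$, and $n-2$ applications of the last inequality give $2KP_{n-1}\le T$. So (10) applies, and

$$|B_\varepsilon(T)|\le1+w+\frac{8(n-1)AK}{\eta_1}\cdot\frac{T}{\log^{(n-2)}T}.$$

This proves the theorem, because $T/\log^{(n-2)}T\ge1$. ∎

*Proof:* (proof of Theorem 2) The construction is recursive. Node $k$ stores the ratio between the two trajectories at a very low level while nodes $1,\dots,k-1$ make it visible. Those nodes are then cleaned and reseeded from node $k$.

Unless stated otherwise, a node is isolated and has $\beta_v=\frac12$. Its values $x_v$ and $y_v$ are then multiplied by the same factor.

Let $\Pi_k$ be the adjacency matrix of the directed cycle on $\{1,\dots,k\}$. The matrix $e^{\tau(\Pi_k-I)}$ is doubly stochastic, and is positive for $\tau>0$. Choose $c_0=c_0(n)>0$ such that all its entries are at least $2c_0$ for $\tau=2$ and $2\le k\le n$. The same bound then holds for all $\tau\ge2$. We say that the system is in *state* $(k,\ell,\rho)$ if

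$$c_0e^{-\ell}\le x_v\le e^{-\ell}\quad\text{and}\quad y_v\le\rho x_v\qquad\text{for all }v\le k .$$

*The growth step.* Let $2\le k\le n$, $\ell\ge4$ and $\xi\ge0$. Suppose that at some time $s$,

$$X:=\sum_{v\le k}x_v\le e^{-\ell-1}\qquad\text{and}\qquad y_v\le\rho x_v+\xi X\quad\text{for }v\le k.$$

Activate the cycle on $\{1,\dots,k\}$, with $\gamma=1$ and $\beta=\frac12$, for time $\tau=2\log(e^{-\ell}/X)\ge2$. We claim that this leads to the state

$$\big(k,\ \ell,\ \rho\exp(2e^{-\ell})+\xi/c_0\big). \tag{11}$$

Restrict all vectors to the first $k$ nodes, and put $U(r)=e^{r(\Pi_k-I/2)}$. The rows and columns of $U(r)$ sum to $e^{r/2}$. On the cycle,

$$x_v'=(\Pi_kx)_v-\tfrac12x_v-(\Pi_kx)_v\,x_v .$$

Dropping the last term gives $x(s+r)\le U(r)x(s)$, and likewise for $y$. Hence $\|x(s+r)\|\le Xe^{r/2}$. So $x(s+\tau)\le e^{-\ell}\mathbf 1$, and $\int_s^{s+\tau}\|x\|\le2e^{-\ell}$.

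Bounding the last term by $\|x\|x_v$ instead gives

$$x(s+\tau)\ge\exp(-2e^{-\ell})\,U(\tau)x(s)\ge c_0e^{-\ell}\mathbf 1 .$$

Finally, $y(s+\tau)\le\rho\,U(\tau)x(s)+\xi e^{-\ell}\mathbf 1$. The last two estimates yield (11).

*Two statements.* Put $\varepsilon_0=c_0e^{-4}/4$, and call a time *bad* if $\|x-y\|>\varepsilon_0$, with the norm again taken over all nodes. We prove the following statements for every fixed $\rho^*<\frac12$, all $\rho\le\rho^*$ and all sufficiently large $\ell$. The implied constants and the lower bound on $\ell$ depend only on $n$ and $\rho^*$. Both schedules act only on nodes $1,\dots,k$.

- $\mathrm A(k)$, for $k\ge2$. From state $(k,\ell,\rho)$ there is a schedule of duration $O(\ell)$ whose bad times have measure $\Omega(\ell/\log^{(k-2)}\ell)$.
- $\mathrm R(k)$, for $k\ge3$. From state $(k,\ell,\rho)$, and for any $\tilde\ell\in[\ell,\ell+1]$, there is a schedule of duration $O(\ell)$ whose bad times have measure $\Omega(\ell/\log^{(k-3)}\ell)$, and which ends in state $(k,\tilde\ell,\rho+O(e^{-\ell}))$. We call it a *round*.

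*Proof of $\mathrm A(2)$.* Apply the growth step with target level $4$ and $\xi=0$. This takes time $O(\ell)$ and leads to state $(2,4,0.52)$. Then $x_1-y_1\ge0.48\,c_0e^{-4}$. Isolate all nodes for one unit of time. Since $0.48\,e^{-1/2}>\frac14$, this whole unit is bad.

*$\mathrm A(k-1)$ implies $\mathrm R(k)$.* Run the schedule of $\mathrm A(k-1)$, of duration $\tau_1=O(\ell)$. Then remove all arcs and set $\beta_v=1$ for $v<k$, for time $\tau_1+4\ell$. Node $k$ has been isolated with $\beta_k=\frac12$ throughout. So now

$$c_0e^{-\tau_1-3\ell}\le x_k\le e^{-\tau_1-3\ell},\qquad y_k\le\rho x_k,\qquad x_v,y_v\le e^{-\tau_1-4\ell}\quad\text{for }v<k .$$

The growth step applies with target level $\tilde\ell$ and $\xi=e^{-\ell}/c_0$. It takes time $O(\ell)$ and ends in the required state.

*$\mathrm R(k)$ implies $\mathrm A(k)$.* Put $\ell'=2\log\ell$. Apply the growth step with target level $\ell'$ and $\xi=0$, which takes time $O(\ell)$. Then run $\lfloor\ell/\ell'\rfloor$ rounds at level $\ell'$, using $\mathrm R(k)$ with the ratio bound $(\rho^*+\frac12)/2$.

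The ratio increases by $O(\ell e^{-\ell'})=O(1/\ell)$ in total, so it stays below that bound for large $\ell$. The total duration is $O(\ell)$. The bad times have measure

$$\Omega\big(\ell/\log^{(k-3)}\ell'\big)=\Omega\big(\ell/\log^{(k-2)}\ell\big).$$

*The infinite schedule.* By induction, $\mathrm R(n)$ holds. Use it with $\rho^*=\frac13$, and put $\ell_r=2\log r$. Begin with no arcs and all $\beta_v=1$ for time $\ell_{r_0}$. This gives state $(n,\ell_{r_0},\frac14)$. For $r=r_0,r_0+1,\dots$, run one round from level $\ell_r$ to level $\ell_{r+1}$. The ratio increases by $O(\sum_{r\ge r_0}r^{-2})$ in total, so it stays below $\frac13$ if $r_0$ is large.

Round $r$ lasts at least one unit of time and at most $O(\log r)$. Its bad times have measure $\Omega(\log r/\log^{(n-2)}r)$. By a large time $T$, all rounds up to some $R$ of order $T/\log T$ are complete. The rounds with $R/2\le r\le R$ contribute bad times of measure $\Omega(T/\log^{(n-2)}T)$. ∎

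*Proof:* (proof of Theorem 3) By (8) and Bernoulli's inequality, two trajectories with positive initial values satisfy $y\ge\rho_0x$ and $x\ge\rho_0y$ for $t\ge1$. So the integral in (a) diverges for all such trajectories or for none.

(a) Apply Lemma 3 with $s=1$ and $\kappa=\min_uz_u\ge\min_ux_u$. Then $\mathcal E=0$, and (7) gives $(x_v-y_v)^+\to0$. Now exchange $x$ and $y$. If $\alpha_v\ge\alpha_0$, then $x_v'\ge\alpha_0-2x_v$ by Lemma 1. So $\kappa$ is eventually at least $\alpha_0/3$, and the bound (7) decays exponentially.

(b) Let $t\ge1$ and $\int_t^{t+w}\gamma_{vu}\ge c$. By Lemmas 1 and 2 we have $x_v'\ge-x_v+e^{-Z}\gamma_{vu}x_u$, and hence

$$x_v(t+w)\ge ce^{-Z-w}x_u(t).$$

Also $x_u(t+w)\ge e^{-w}x_u(t)$. Start from a node with the largest value at time $t$. By strong connectivity, each window of length $w$ carries the lower bound to at least one new node. Therefore

$$\min_vx_v\big(t+(n-1)w\big)\ge c'\,\|x(t)\|$$

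for a constant $c'>0$. If (a) does not apply, then $\int_0^\infty\|x\|<\infty$. Lemma 2(a) gives $\|x(t)\|\le e\int_t^{t+1}\|x\|\to0$, and the same holds for $y$.

(c) The period map is continuous and preserves order. Its iterates on $\mathbf 1$ therefore decrease to a fixed point. So the trajectory $\bar x$ from $\mathbf 1$ converges to a periodic trajectory $x^*$. For a constant schedule, $\bar x$ is nonincreasing and $x^*$ is an equilibrium.

By Lemma 2(a) and periodicity, each coordinate of $x^*$ is either identically zero or at least some constant $\kappa>0$. Let $y(0)$ be positive. Apply Lemma 3 to the pair $(x^*,y)$ with this $\kappa$, with $s=1$, and with $\rho_0$ small enough. Then $\mathcal E=0$, so $(x_v^*-y_v)^+\to0$. Since $y\le\bar x$, we conclude that $y-x^*\to0$. ∎

*Proof:* (proof of Theorem 4) Statement (a) implies (b) by Theorem 1, and implies (c) by Theorem 3.

Suppose that a $d$-dimensional $C\in\mathcal C$ violates (S), and put $H(q)=1-C(e^{-q})$. By continuity, there are $q\in(0,\infty)^d$, $\rho\in(0,1)$ and $b>0$ with

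$$H(\rho q)/\rho<b<H(q).$$

Choose $\tau>0$ so small that $a:=\tau b$ satisfies $a<1-e^{-\tau H(q)}$.

Take nodes $0,1,\dots,d$, with $\alpha=0$. Repeat the following four phases. In each phase only the stated arcs are present, and every cleaning rate that is not mentioned equals $\beta_0$.

1. Node $0$ attacks each node $j\ge1$ with $\gamma_{j0}=q_j/\|q\|$, for time $\|q\|/a$.
2. Node $0$ is cleaned at rate $1$, for time $R$.
3. Nodes $1,\dots,d$ attack node $0$ with $\gamma_{0j}=1$ and copula $C$, for time $\tau$.
4. Nodes $1,\dots,d$ are cleaned at rate $1$, for time $R$.

Let $\Phi$ be the period map. First consider the limiting case in which the unmentioned cleaning rates are zero. By (5), phase 1 then adds $q_jx_0/a$ to $z_j$, and phase 3 adds $\tau H(z_1,\dots,z_d)$ to $z_0$.

Let $p^+$ be the state with $x_0=a$ and all other entries zero. Then

$$\Phi(p^+)_0\ge1-e^{-\tau H(q)}>a .$$

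Let $p^-$ be the state with $x_0=\rho a$ and $z_j=h>0$ for $j\ge1$. Then

$$\Phi(p^-)_0\le-\log(1-\rho ae^{-R})+\tau H(\rho q+h\mathbf 1),\qquad \Phi(p^-)_j\le e^{-R}\quad\text{for }j\ge1 .$$

Since $\tau H(\rho q)<\rho a$, we can choose $h$ small and then $R$ large so that $\Phi(p^-)$ is strictly below $p^-$ in every coordinate.

These strict inequalities persist when the unmentioned cleaning rates equal a small positive number, so that (4) holds. We then have $\Phi(p^+)\ge p^+$ and $\Phi(p^-)\le p^-$. Since $\Phi$ preserves order,

$$\Phi^k(\mathbf 1)_0\ge a\qquad\text{and}\qquad\Phi^k(p^-)_0\le\rho a\qquad\text{for all }k .$$

Both initial values are positive, and trajectories are Lipschitz. The two trajectories therefore differ by more than $(1-\rho)a/2$ during a fixed fraction of every period. So (b) and (c) both fail. ∎

*Proof:* (proof of Theorem 5) Part (a) is Bernoulli's inequality. Part (d) holds because (S) is an affine, non-strict inequality in $C$.

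For (b) and (c) we prove that

$$\sum_j(1-u_j)\,\partial_jC(u)\le1-C(u)\qquad\text{on }(0,1)^d. \tag{12}$$

This says that $(1-C(\mathbf 1-\rho p))/\rho$ is nonincreasing in $\rho\in(0,1]$ for each $p\in(0,1)^d$. Since $u^\rho\le\mathbf 1-\rho(\mathbf 1-u)$, condition (S) follows, and it extends to the boundary by continuity.

(b) By (d), we may assume that the correlation matrix $(r_{jk})$ is positive definite. Let $W$ be the corresponding centered Gaussian or Student vector, and let $b_j$ be the $u_j$-quantile of $W_j$. Then $C(u)=\mathbb P(W\le b)$, and

$$\partial_jC(u)=\mathbb P\big(W_k\le b_k\text{ for all }k\ne j\mid W_j=b_j\big).$$

Put $\sigma(a)=1$ in the Gaussian case, and $\sigma(a)=\sqrt{\nu+a^2}$ in the Student case. In both cases $\sigma$ is positive and convex, and $a/\sigma(a)$ is strictly increasing.

We use the standard fact that the conditional law of

$$\Big(\frac{W_k-r_{jk}W_j}{\sigma(W_j)}\Big)_{k\ne j}$$

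given $W_j=a$ does not depend on $a$. See [16] for the Student case. It follows that the event

$$E_j=\Big\{W_j>b_j\ \text{ and }\ \frac{W_k-r_{jk}W_j}{\sigma(W_j)}\le\frac{b_k-r_{jk}b_j}{\sigma(b_j)}\text{ for all }k\ne j\Big\}$$

has probability $(1-u_j)\,\partial_jC(u)$. Each $E_j$ lies in the complement of $\{W\le b\}$. So (12) follows if the events $E_j$ are disjoint.

Suppose that two of them occur together. Label them $E_1$ and $E_2$, with $b_1\le b_2$. For $j=1,2$ we have

$$(1-r_{12})\frac{W_j}{\sigma(W_j)}>(1-r_{12})\frac{b_j}{\sigma(b_j)} .$$

Subtracting these from the inequalities that define $E_1$ and $E_2$ gives

$$\frac{W_2-W_1}{\sigma(W_1)}<\frac{b_2-b_1}{\sigma(b_1)},\qquad \frac{W_2-W_1}{\sigma(W_2)}>\frac{b_2-b_1}{\sigma(b_2)} .$$

The second inequality forces $W_2>W_1$, and the first then forces $b_2>b_1$. Taking reciprocals and subtracting, we obtain

$$\frac{\sigma(W_2)-\sigma(W_1)}{W_2-W_1}<\frac{\sigma(b_2)-\sigma(b_1)}{b_2-b_1}.$$

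But $W_1>b_1$ and $W_2>b_2$, and the slope of a chord of a convex function is nondecreasing in both endpoints. This is a contradiction.

(c) Put $s_j=\psi^{-1}(u_j)$ and $s=\sum_js_j$, and let $\lambda(s)=sg'(s)/g(s)$. Since $\lambda(s_j)\ge\lambda(s)$,

$$\sum_j(1-u_j)\,\partial_jC(u)=g'(s)\sum_j\frac{s_j}{\lambda(s_j)}\le\frac{s\,g'(s)}{\lambda(s)}=g(s)=1-C(u).$$

For the Joe, Clayton and Frank copulas with parameter $a$, the function $g(s)$ is respectively

$$(1-e^{-s})^{1/a},\qquad 1-e^{-\log(1+s)/a},\qquad \tfrac1a\log\big(1+(e^a-1)(1-e^{-s})\big).$$

Each is a composition of positive multiples, positive powers, $1-e^{-s}$ and $\log(1+s)$. These functions are increasing and have nonincreasing elasticity, and composition preserves both properties. ∎
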